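# Global optimization with unknown smoothness: the order of complexity for all Hölder and level set exponents

Claude

*Autonomous unpublished manuscript*

## Summary

Horn (2005) found the optimal rate for minimizing Lipschitz functions on $[0,1]^d$ whose $\delta$-level sets have volume $O(\delta^{d/2})$. He also attained it without knowing the class parameters. We extend both results to every Hölder smoothness $r>0$ and every volume exponent $\beta>0$.

For fixed dimension and admissible class constants, we determine up to constant factors how many exact function values are needed for error $\varepsilon$. With $\Lambda=\log(1/\varepsilon)$, this number is a power of $1/\varepsilon$, such a power times $\Lambda$, of order $\Lambda\log\Lambda$, $\Lambda$ or $\log\Lambda$, or bounded. One algorithm attains these orders for all $r$ in any prescribed countable set. No deterministic algorithm does so for an uncountable set.

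## Introduction

We want to find a point where a function $f:[0,1]^d\to\mathbb R$ is within $\varepsilon$ of its minimum, using few exact function values. We assume that $f$ is Hölder smooth and that it is nearly minimal only on a set of small volume. This work has two results:

- We find the optimal order of cost for adaptive, randomized and non-adaptive methods, for all exponents and all admissible constants.
- We construct a universal method. Besides $d$, it needs only a countable set containing the smoothness, such as the positive rationals.

Here is the setting. For $r>0$ put $\ell=\lceil r\rceil-1$. Let $|f|_r$ be the largest of the norms $\|\partial^\alpha f\|_\infty$, $1\le|\alpha|\le\ell$, and of the $(r-\ell)$-Hölder constants of $\partial^\alpha f$, $|\alpha|=\ell$, with respect to the maximum norm. Put $A(f,\delta)=\{x:f(x)\le\min f+\delta\}$ and let $\lambda^d$ be Lebesgue measure. The class $F_1=F_1(d,r,\beta,L,D,\varrho)$ is defined by two conditions:

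1. $|f|_r\le L$.
2. $\lambda^d(A(f,\delta))\le D\delta^\beta$ for $0<\delta\le\varrho$.

The subclass $F_2$ also requires $A(f,\varrho)\subset[\varrho,1-\varrho]^d$, so its minimizers are interior. Horn's class is $F_1$ with $r=1$ and $\beta=d/2$.

For $F_\kappa$, $\kappa\in\{1,2\}$, put $p=\min\{r,2\}$ and

$$s=\max_{0\le k\le d-1}\big\{d-k-r(\beta-k/\kappa)_+\big\},\qquad 
\beta_1=\frac{d-1}{\min\{r,\kappa\}}+\frac1r,\qquad 
\beta_2=\frac{d-1}{\min\{r,\kappa\}}+\frac1p ,$$

where $k$ is an integer. Then $s>0$ for $\beta<\beta_1$, and $s=0$ for $\beta=\beta_1$. Put $\nu=1$ if $r>2$ and $\beta=k/\kappa+1/r$ for some $k\in\{0,\dots,d-1\}$, and $\nu=0$ otherwise. With $\Lambda=\log(1/\varepsilon)$ define

$$\Phi(\varepsilon)=\begin{cases}
\varepsilon^{-s/r}\Lambda^\nu,&\beta<\beta_1,\\
\Lambda,&\beta=\beta_1,\ r\le2,\\
\Lambda\log\Lambda,&\beta=\beta_1,\ r>2,\\
\log\Lambda,&\beta_1<\beta\le\beta_2,\\
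1,&\beta>\beta_2 .
\end{cases}$$

For $\beta\le\beta_2$, let $d^*$ be the largest $e\in\{1,\dots,d\}$ with $(d-e)/\min\{r,\kappa\}+e/p\ge\beta$.

Let $n^{ad}(\varepsilon)$, $n^{ran}(\varepsilon)$ and $n^{non}(\varepsilon)$ be the least numbers of function values with which adaptive deterministic, adaptive randomized and non-adaptive deterministic methods reach worst case error $\varepsilon$ on $F_\kappa$.

**Main Theorem.** *Fix $d\ge1$. Let $r,\beta>0$ and $\kappa\in\{1,2\}$. Let the constants be admissible, that is, $DL^\beta$ is large enough and $\varrho$ is small enough (Section 1.1). The following holds as $\varepsilon\to0$.*

1. *If $\beta\le\beta_2$, then $n^{ad}(\varepsilon)\asymp n^{ran}(\varepsilon)\asymp\Phi(\varepsilon)$. If $\beta>\beta_2$, the class is empty or $2^d$ values solve the problem exactly.*
2. *If $\beta\le\beta_2$, then $n^{non}(\varepsilon)\asymp\varepsilon^{-d^*/r}$ and $n^{ad}(\varepsilon)/n^{non}(\varepsilon)\to0$.*
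3. *Let $R\subset(0,\infty)$. One sequence of deterministic methods can attain the order $\Phi$ on all admissible classes with $r\in R$ if and only if $R$ is countable.*

*The upper bounds hold for all $L,D,\varrho>0$. The implied constants depend on the class.*

Consider Horn's exponent $\beta=d/2$. For $r=1$ we recover his error $n^{-2/d}$. For $r\ge2$ and $d\ge2$, the optimal error on $F_1$ is $n^{-r/\lfloor d/2\rfloor}$. On $F_2$, the optimal cost is $\varepsilon^{-d(1/r-1/2)}$ for $r<2$, it is $\log(1/\varepsilon)$ for $r=2$, and it is $\log\log(1/\varepsilon)$ for $r>2$. The same algorithm attains all of these for rational $r$.

Chapter 1 describes the level sets. Chapter 2 gives the algorithms and their cost. Chapter 3 discusses earlier work and proves the lower bounds.

# Chapter 1. The function classes $F_1$ and $F_2$

## 1.1 Admissible parameters and first properties

We call $L,D,\varrho$ *admissible* if

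$$DL^\beta\ge c_0,\qquad \varrho\le\min\{1,L\}/c_0,$$

where $c_0=c_0(d,r,\beta)$ is large enough for the constructions of Section 3.3. Some restriction is needed for lower bounds, since the classes can be empty.

Constants in $\lesssim$ may depend on the parameters of the class and of the algorithm. They never depend on $f$, on a scale, or on a number of steps. We write $\|f\|_r=\max\{\|f\|_\infty,|f|_r\}$. The set $B(z,h)$ is the open Euclidean ball, and $\mathcal N(E,h)$ is the least number of cubes of side $h$ that cover $E$. A dyadic cube of *level* $j$ is closed and has side $2^{-j}$.

For $f\in F_\kappa$ we have $\|f-\min f\|_r\lesssim1$, and $\lambda^d(A(f,\delta))\lesssim\delta^\beta$ for all $\delta>0$.

**Lemma 1.1.1.** *If a minimizer of $f\in F_\kappa$ has at least $e$ coordinates in $(0,1)$, then $\beta\le(d-e)/\min\{r,\kappa\}+e/p$. In particular, for $\beta>\beta_2$ every minimizer is a vertex.*

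*Proof.* Changing these $e$ coordinates by at most $\delta^{1/p}$ raises $f$ by $O(\delta)$, because for $r>1$ the corresponding partial derivatives vanish. For $\kappa=2$ this applies to all coordinates. For $\kappa=1$ we may then change the others by $\delta^{1/\min\{r,1\}}$ at a further increase of $O(\delta)$. Compare the volume of the resulting box with $\delta^\beta$ as $\delta\to0$. □

## 1.2 A decomposition of the cube

We use the stopping construction and the elimination of a variable from Fefferman, Phong (1978). Put $I_1=[0,1]$ and $I_2=[-1,2]$. In this section $r>2$, and $f\ge0$ is defined on $I_\kappa^d$ with $\|f\|_r\le1$. For $2\le q\le r$ let

$$\omega(x)=\max_{|\alpha|<q}|\partial^\alpha f(x)|^{1/(q-|\alpha|)}\le1 .$$

Taylor's formula gives $|\partial^\alpha f(y)|\lesssim(\omega(x)+\|x-y\|_\infty)^{q-|\alpha|}$ for $|\alpha|<q$. Hence, for some $C_0\ge1$,

$$\omega(y)\le C_0\big(\omega(x)+\|x-y\|_\infty\big).\tag{1.1}$$

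Put $a_0=1/(2C_0)$. Let $\eta\le a_0$ be a small constant and $0<h\le1$. Starting with $[0,1]^d$, bisect a cube $Q$ of center $c_Q$ and side $\sigma_Q$ whenever $\sigma_Q>\max\{h,\eta\,\omega(c_Q)\}$. A final cube is *small* if $\sigma_Q\le h$ and *regular* otherwise. For regular $Q$ put

$$t=\omega(c_Q),\qquad f_Q(y)=t^{-q}f(c_Q+ty),\qquad X_Q=(c_Q+t[-a_0,a_0]^d)\cap I_\kappa^d .$$

Let $Q'\subset X_Q'$ be the preimages of $Q\subset X_Q$ under $y\mapsto c_Q+ty$.

**Lemma 1.2.1.**

*(a) Every final cube has $\sigma_Q>h/2$, and $f\lesssim\sigma_Q^q$ on $Q$.*

*(b) For regular $Q$, the side of $Q'$ lies between $c(\eta)>0$ and $\eta$. Moreover $\max_{|\alpha|<q}|\partial^\alpha f_Q(0)|=1$, and $\|f_Q\|_r\le C_1$ on $X_Q'$ with $C_1$ independent of $\eta$.*

*(c) Every point lies in $O(1)$ of the sets $X_Q$.*

*Proof.* Either $Q=[0,1]^d$ or its parent was bisected. So $\sigma_Q>h/2$, and (1.1) gives $\omega\lesssim\sigma_Q$ on $Q$. This proves (a) and the bounds on the side of $Q'$.

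On $X_Q$ we have $\omega\le2C_0t$, which bounds the derivatives of $f_Q$ of order less than $q$. The higher derivatives and the Hölder constant are multiplied by nonnegative powers of $t\le1$. The normalization at $0$ is the definition of $t$. This proves (b).

If $y\in X_Q$, then $t\le C_0\omega(y)+t/2$, so $\omega(y)\asymp t\asymp\sigma_Q$. Thus the cubes with $y\in X_Q$ have side $\asymp\omega(y)$ and distance $O(\omega(y))$ from $y$. They do not overlap, which proves (c). □

**Lemma 1.2.2.** *Let $d\ge2$, $q=\min\{r,2\kappa\}$, and let $\eta$ be small enough. For regular $Q$, either $f_Q\gtrsim1$ on $Q'$, or the following holds after permuting coordinates.*

*Write $y=(u,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $Q''_1$ be the projection of $Q'$ to the $w$-space and $Q''_2=3Q''_1$. On $Q''_\kappa$ there are an $O(1)$-Lipschitz function $\phi$ with graph in $X_Q'$ and a function $g\ge0$ with $\|g\|_r\lesssim1$ such that*

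$$f_Q(u,w)\ge g(w)+c\,|u-\phi(w)|^\kappa\quad\text{on }Q',\tag{1.2}$$

$$\lambda^1\{u:(u,w)\in X_Q',\ f_Q(u,w)\le g(w)+\delta\}\gtrsim\delta^{1/\kappa}\quad(w\in Q''_\kappa,\ 0<\delta\le1).\tag{1.3}$$

*Proof.* Let $\kappa=1$, so $q=2$. By Lemma 1.2.1(b), for small $\eta$ either $f_Q\ge1/2$ on $Q'$ or, say, $|\partial_1f_Q|\ge1/2$ on $Q'$. In the second case let $\phi$ be the endpoint of the $u$-interval at which $f_Q$ is smaller, and put $g=f_Q(\phi,\cdot)$. Then $f_Q-g\asymp|u-\phi|$ on $Q'$, which gives both claims.

Let $\kappa=2$, so $X'_Q=[-a_0,a_0]^d$. Consider the functions $v\ge0$ on this cube with $\|v\|_r\le C_1$ and $\max_{|\alpha|<q}|\partial^\alpha v(0)|=1$. They form a compact subset of $C^\ell$.

Each such $v$ has $v(0)>0$ or $\partial_i^2v(0)>0$ for some $i$. Otherwise nonnegativity forces the gradient and the Hessian to vanish at $0$, and also the cubic Taylor term if $q>3$. Since $q\le4$, this contradicts the normalization.

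Hence there are $c>0$ and $0<b\le a\le a_0/2$ such that either $v>c$ on $[-b,b]^d$ or, after a permutation,

$$\partial_1^2v>c\ \text{ on }[-2a,2a]^d,\qquad \partial_1v(-a,w)<0<\partial_1v(a,w)\ \text{ for }w\in[-b,b]^{d-1}.$$

These conditions are open in $C^\ell$, so finitely many triples $(a,b,c)$ suffice. Choose $\eta$ with $3\eta/2\le b$ for all of them.

In the second case, let $\phi(w)\in(-a,a)$ be the zero of $\partial_1f_Q(\cdot,w)$ and put $g(w)=f_Q(\phi(w),w)$. The implicit function theorem gives $\|\phi\|_{r-1}\lesssim1$. Since $\nabla g(w)=(\nabla_wf_Q)(\phi(w),w)$ and $r-1>1$, we get $\|g\|_r\lesssim1$. Finally, $f_Q(u,w)-g(w)\asymp(u-\phi(w))^2$ for $|u|\le2a$. □

**Lemma 1.2.3.** *Let $j\ge1$ and let $v\in C^j$ satisfy $|v^{(j)}|\asymp1$ on a compact interval. There is a set $T$ of $O(1)$ points such that*

$$\operatorname{dist}(x,T)^i\,|v^{(i)}(x)|\lesssim|v(x)|\qquad(1\le i\le j).$$

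*Proof.* Let $T$ consist of the endpoints and the zeros of $v,\dots,v^{(j-1)}$. Rolle's theorem bounds $|T|$. Put $\rho=\operatorname{dist}(x,T)>0$. We prove $\rho|v^{(i)}(x)|\lesssim|v^{(i-1)}(x)|$ by downward induction on $i$.

The function $|v^{(i)}|$ varies by at most a constant factor on $[x-\rho/2,x+\rho/2]$. For $i=j$ this is assumed. For $i<j$ it follows by integrating the inductive bound on $v^{(i+1)}/v^{(i)}$. Move from $x$ by $\rho/2$ in the direction in which $|v^{(i-1)}|$ decreases. No zero is reached, which gives the inequality. Multiplying these inequalities proves the lemma. □

## 1.3 Covering the level sets

**Proposition 1.3.1.** *Let $r>2$, $k\in\{0,\dots,d-1\}$, $m=d-k-1$ and $\gamma=k/\kappa+1/r$. If $f\ge0$ on $I_\kappa^d$ and $\|f\|_r\le M$, then for $0<h\le1$*

$$\mathcal N\big(\{x\in[0,1]^d:f(x)\le Mh^r\},h\big)\le C(d,r,M)\,h^{-m}\int_{I_\kappa^d}(f+h^r)^{-\gamma}.$$

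*Proof.* After division by $M$ we may take $M=1$. Call the set on the left $E$. We use induction on $k$, for all $d$ at once. Decompose the cube with $q=r$ if $k=0$ and with $q=\min\{r,2\kappa\}$ if $k\ge1$. Then $q\gamma$ equals $rk/\kappa+1$ or $2k+2\kappa/r$, and therefore

$$m+q\gamma\ge d,\quad\text{with strict inequality if }k\ge1.\tag{1.4}$$

For a small cube, Lemma 1.2.1(a) gives $h^{-m}\int_Q(f+h^r)^{-\gamma}\gtrsim h^{d-m-q\gamma}\ge1$. So the small cubes are accounted for.

Let $Q$ be regular and put $\bar h=h/t$, which is less than the side of $Q'$. Since $t\le1$ and $q\le r$, the preimage of $E\cap Q$ lies in $E'=\{y\in Q':f_Q(y)\le\bar h^r\}$. We claim

$$\mathcal N(E',\bar h)\lesssim\bar h^{-m}\int_{X_Q'}(f_Q+\bar h^r)^{-\gamma}.\tag{1.5}$$

The right side is at most $h^{-m}t^{m+q\gamma-d}\int_{X_Q}(f+h^r)^{-\gamma}$. So (1.5), (1.4) and Lemma 1.2.1(c) prove the proposition.

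The integral in (1.5) is $\gtrsim1$. If $f_Q\gtrsim1$ on $Q'$, then $E'$ is empty or $\bar h\gtrsim1$, and (1.5) follows. We now exclude this case.

*The case $k=0$.* Some derivative of $f_Q$ of order $j\in\{1,\dots,\ell\}$ has modulus $1$ at $0$. Let $V=\{1,\dots,2\ell+1\}^d$ and $\|\pi\|=\max_V|\pi|$. A nonzero polynomial of degree at most $2\ell$ cannot vanish on $V$. By compactness, $\|\pi\pi'\|\ge c\|\pi\|\|\pi'\|$ for polynomials of degree at most $\ell$.

Take $\pi(v)=\partial_v^jf_Q(0)$ and $V_Q=\{v\in V:|\pi(v)|\ge c\|\pi\|\}$. Then $\max_{V_Q}|\pi'|\ge c\|\pi'\|$ for every such $\pi'$. For small $\eta$ we also have $|\partial_v^jf_Q|\asymp1$ on $Q'$ for all $v\in V_Q$.

Let $y\in Q'$ be within $\bar h$ of $E'$. Taylor expansion at $y$ gives

$$f_Q(y)\lesssim\bar h^j+\sum_{1\le|\alpha|<j}\bar h^{|\alpha|}|\partial^\alpha f_Q(y)|\lesssim\max_{v\in V_Q}\ \max_{1\le i\le j}\bar h^i|\partial_v^if_Q(y)| .$$

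Fix $v$ and $i$. By Lemma 1.2.3, the set $\{y\in Q':f_Q\le C\bar h^i|\partial_v^if_Q|\}$ meets every line of direction $v$ in length $O(\bar h)$. Thus the $\bar h$-neighborhood of $E'$ in $Q'$ has volume $O(\bar h)$. A maximal $\bar h$-separated subset of $E'$ therefore has $O(\bar h^{1-d})$ points. This gives (1.5).

*The case $k\ge1$.* Use Lemma 1.2.2. By (1.2), the points of $E'$ satisfy $g(w)\le\bar h^r$ and $|u-\phi(w)|\lesssim\bar h^{r/\kappa}\le\bar h$. Since $\phi$ is Lipschitz, the induction hypothesis for $(d-1,k-1)$, rescaled by a constant factor, gives

$$\mathcal N(E',\bar h)\lesssim\mathcal N(\{w\in Q''_1:g\le\bar h^r\},\bar h)\lesssim\bar h^{-m}\int_{Q''_\kappa}(g+\bar h^r)^{1/\kappa-\gamma}.$$

By (1.3) with $\delta=\min\{1,g(w)+\bar h^r\}$, the last integrand is at most a constant times $\int(f_Q(u,w)+\bar h^r)^{-\gamma}\,du$, taken over the fiber of $X'_Q$. This proves (1.5). □

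**Remark 1.3.2.** Statements about $I_\kappa^d$ apply to $f-\min f$ for $f\in F_\kappa$. For $\kappa=1$ this is immediate. For $\kappa=2$, cover $[\varrho,1-\varrho]^d$ by $O(1)$ cubes of side $\varrho/2$ that meet it. Their triples lie in $[0,1]^d$ and can be rescaled to $I_2^d$. The scales with $Mh^r>\varrho$ affect only the constants.

**Corollary 1.3.3.** *Let $r>0$, $\beta\le\beta_1$ and $f\in F_\kappa$. The number of dyadic cubes of side $h$ that meet $A(f,Mh^r)$ is $\lesssim h^{-s}\log^\nu(2/h)$.*

*Proof.* Assume $\min f=0$. For $r\le1$ these cubes lie in $A(f,(M+L)h^r)$, so there are $O(h^{r\beta-d})$ of them. This suffices, since $d-r\beta\le s$.

Let $1<r\le2$, $x\in Q$ and $f(x)\le Mh^r$. Call $i$ a boundary coordinate if $Q$ touches $\{x_i=0\}$ or $\{x_i=1\}$. For any other coordinate, $f(x\pm he_i)\ge0$ gives $|\partial_if(x)|\lesssim h^{r-1}$. So $f(y)\lesssim h^r$ for those $y\in Q$ that differ from $x$ by at most $h^r$ in each boundary coordinate. With $k$ boundary coordinates, this set has volume at least $h^{d-k+rk}$. The number of such cubes is therefore

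$$\lesssim\min\{h^{-(d-k)},\,h^{r\beta-rk-(d-k)}\}=h^{-(d-k-r(\beta-k)_+)} .$$

For $k=d$ this is bounded. For $\kappa=2$ and small $h$, only $k=0$ occurs.

For $r>2$ apply Proposition 1.3.1 with $k=\lfloor\kappa\beta\rfloor\le d-1$. By the volume bound, the integral is $O(1)$ if $\beta>\gamma$, it is $O(\log(2/h))$ if $\beta=\gamma$, and it is $O(h^{-r(\gamma-\beta)})$ if $\beta<\gamma$. The resulting power of $1/h$ is $\max\{d-k-1,\ d-k-r(\beta-k/\kappa)\}\le s$. □

## 1.4 The level sets for $r>2$ and $\beta\ge\beta_1$

In this range, counting cubes level by level does not give the optimal cost. We need to know that most parts of the level sets shrink faster than the cubes. Put $\vartheta=r/\ell-1\in(0,1/2]$.

**Proposition 1.4.1.** *Let $r>2$, $\beta\ge\beta_1$, $f\in F_\kappa$ and $J\in\mathbb N$. There are sets $W_j$ and $Y_j$, $0\le j\le J$, with the following properties.*

*(a) $|W_j|\lesssim1$ and $\mathcal N(Y_j,2^{-j})\lesssim1$. If $\beta>\beta_1$, both sets are empty for $j\ge C$.*

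*(b) For each cube of side $2^{-j}$, there are $O(1)$ pairs $(z,i)$ with $i\le j$, $z\in W_i$ and $z$ in that cube.*

*(c) $A(f,M2^{-jr})\subset Y_j\cup\bigcup_{i\le j}\bigcup_{z\in W_i}B\big(z,C2^{-j-\vartheta(j-i)}\big)$.*

*Proof.* By Remark 1.3.2 it suffices to treat $f\ge0$ on $I_\kappa^d$ with $\|f\|_r\le1$ and $\lambda^d\{f\le\delta\}\lesssim\delta^\beta$. The set to be covered in (c) is then $\{x\in[0,1]^d:f(x)\le M2^{-jr}\}$. We construct $W_j,Y_j\subset I_\kappa^d$ by induction on $d$.

Let $d=1$, so $\beta\ge1/r$. Decompose with $q=r$ and $h=2^{-J-1}$. By Lemma 1.2.1(a), the final intervals of length at most $2^{-j}$ have total length $\lesssim2^{-jr\beta}\le2^{-j}$. So there are $O(1)$ final intervals of each length. If $\beta>1/r$, all lengths are $\gtrsim1$. Let $Y_j$ be the union of the final intervals shorter than $2^{-j}$. It is a union of dyadic intervals of level $j$, hence of $O(1)$ of them.

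A final interval $Q$ of level $i\le J$ is regular. For small $\eta$ we have $|f_Q^{(n)}|\asymp1$ on $Q'$ for some $n\le\ell$. Let $j\ge i$. If $n\ge1$, Lemma 1.2.3 shows that $\{y\in Q':f_Q\le C2^{-(j-i)r}\}$ lies within $O(2^{-(j-i)r/\ell})$ of a set $T$ of $O(1)$ points, independent of $j$. If $n=0$, the set is empty unless $j-i\lesssim1$, so the same holds with $T=\{0\}$.

Let $W_i$ collect the images of these sets $T$. Scaling back gives (c), and (a) has been shown. Property (b) holds because an interval of length $2^{-j}$ meets $O(1)$ final intervals of at least that length.

Let $d\ge2$. Decompose with $q=\min\{r,2\kappa\}$. By (1.4) with $k=d-1$ we have $q\beta>d$. Lemma 1.2.1(a) gives $\sigma_Q^d\lesssim\sigma_Q^{q\beta}$, so $\sigma_Q\gtrsim1$ independently of $h$. For small $h$ there are thus $O(1)$ final cubes, all regular, and we may treat them separately.

If $f_Q\gtrsim1$ on $Q'$, then $Q$ meets the level set only for $j\lesssim1$. We put $Q$ into these $Y_j$.

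Otherwise take $g$ and $\phi$ from Lemma 1.2.2. By (1.3),

$$\delta^{1/\kappa}\lambda^{d-1}\{g\le\delta\}\lesssim\lambda^d\{f_Q\le2\delta\}\lesssim\delta^\beta\qquad(\delta\le1).$$

So the induction hypothesis applies to $g$ with exponent $\beta-1/\kappa$. Lift its sets by $w\mapsto(\phi(w),w)$, and enlarge the lift of $Y_j$ by $C2^{-j}$ within $X'_Q$. Properties (a) and (b) persist. By (1.2), a point of the level set has $g(w)\lesssim2^{-jr}$ and $|u-\phi(w)|\lesssim2^{-jr/\kappa}\le2^{-j(1+\vartheta)}$. This gives (c). □

# Chapter 2. Optimization algorithms

The first algorithm is of branch and bound type, like those of Perevozchikov (1990) and Horn (2005). It uses polynomial models, and it skips levels when a model confines the candidates to a few tiny cubes. The second algorithm runs copies of the first side by side.

## 2.1 The case of known parameters

The algorithm $S(r,M,K)$, with $K\ge2^d$, stores the best point $x_*$ evaluated so far and its value $f_*$.

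To *open* a cube $Q$ of side $h$, it evaluates $f$ on a scaled copy of a fixed tensor grid of $(\ell+1)^d$ points and forms the tensor interpolant $P_Q$. It then evaluates $f$ at a point $x_Q\in Q$ with $P_Q(x_Q)\le\min_QP_Q+h^r$. Interpolation reproduces the Taylor polynomial of degree $\ell$. Hence, with $c_1=c_1(d,r)$,

$$\max_Q|f-P_Q|\le c_1Lh^r,\qquad f(x_Q)\le\min_Qf+(2c_1L+1)h^r.\tag{2.1}$$

> **Start.** Open $[0,1]^d$ and put it into the list $\mathcal Q_0$. All other lists are empty.
>
> **Step $j$** ($j=0,1,\dots$). For each $Q\in\mathcal Q_j$ form
> $$E_Q=\{x\in Q:P_Q(x)\le f_*+M2^{-jr}\}.$$
> If $E_Q\ne\emptyset$, *refine* $Q$ as follows. Take the largest $j'\in\{j+1,\dots,2j+1\}$ such that at most $K$ dyadic subcubes of $Q$ of level $j'$ meet $E_Q$. Open these subcubes and add them to $\mathcal Q_{j'}$.

The choice $j'=j+1$ is always available. Only function values are counted as cost. The other operations concern polynomial inequalities and take finitely many arithmetic steps by Tarski's decision procedure.

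**Lemma 2.1.1.** *Let $|f|_r\le L$ and $M\ge2c_1L+1$. During step $j$ we have $f_*\le\min f+M2^{-jr}$ and $E_Q\subset A(f,3M2^{-jr})$ for $Q\in\mathcal Q_j$.*

*Proof.* Fix a minimizer $x^*$. If $x^*\in Q\in\mathcal Q_j$, then $x^*\in E_Q$ by (2.1). By induction, at the start of step $j$ the point $x^*$ lies in a listed, hence opened, cube of level at least $j$. Both claims now follow from (2.1). □

**Theorem 2.1.2.** *Let $\beta\le\beta_2$ and $M\ge2c_1L+1$. Let $K$ be large enough in terms of $M$ and the class. Then for all $f\in F_\kappa$ and $J\ge2$:*

1. *Error: after step $J$ we have $f(x_*)-\min f\le M2^{-Jr}$.*
2. *Cost: the number of values used up to then is*

$$\lesssim\begin{cases}2^{Js}J^\nu,&\beta<\beta_1,\\ J,&\beta=\beta_1,\ r\le2,\\ J\log J,&\beta=\beta_1,\ r>2,\\ \log J,&\beta_1<\beta\le\beta_2.\end{cases}$$

*In particular, error $\varepsilon$ is reached with $O(\Phi(\varepsilon))$ values.*

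*Proof.* The error bound is in Lemma 2.1.1. Each refinement costs at most $K((\ell+1)^d+1)$ values, so we count the refined cubes of level at most $J$.

The opened cubes form a tree. Two of them overlap only if one descends from the other, and no cube occurs twice. A refined cube of level $j$ meets $A(f,3M2^{-jr})$. Summing Corollary 1.3.3 over $j\le J$ gives the first two cases.

In the other two cases $r>2$. Apply Proposition 1.4.1 with $3M$ in place of $M$. The refined cubes that meet the set $Y_j$ of their own level number $O(J)$ in total, and $O(1)$ if $\beta>\beta_1$.

Let $Q$ be any other refined cube, of level $j$. By (b) and (c), the set $E_Q$ is covered by $O(1)$ balls from (c) that meet $Q$. Assign $Q$ to a pair $(z,i)$ with largest $i$ among these balls, and call $a=j-i$ the *age* of $Q$. All these balls have radius $O(2^{-j-\vartheta a})$. So they meet $O(1)$ cubes of level $j+\lfloor\vartheta a\rfloor+1\le2j+1$. If $K$ is large enough, it follows that

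$$j'>j+\vartheta a=i+(1+\vartheta)a .\tag{2.2}$$

Fix $(z,i)$ and a number $a_1\ge0$. Consider the cubes assigned to $(z,i)$ with age in $[a_1,(1+\vartheta)a_1]$. By (2.2) none descends from another, so they do not overlap. Put $\rho=2^{-i-(1+\vartheta)a_1}$. Each of them has side at least $\rho$ and meets $B(z,C\rho)$. Hence there are $O(1)$ of them.

The ages $0,\dots,J$ are covered by $O(\log J)$ such intervals. So each pair $(z,i)$ receives $O(\log J)$ cubes. By (a) there are $O(J)$ pairs, and $O(1)$ pairs if $\beta>\beta_1$. □

## 2.2 The case of unknown parameters

Let $R\subset(0,\infty)$ be countable and nonempty. Enumerate all triples $(r_i,M_i,K_i)\in R\times\mathbb N\times\mathbb N$ with $K_i\ge2^d$.

The algorithm $Z$ first evaluates $f$ at the $2^d$ vertices. It then runs the methods $S(r_i,M_i,K_i)$ independently, in the spirit of Horn's diagonal scheme. The $m$-th further turn goes to copy $i$ if $m$ is an odd multiple of $2^{i-1}$. A turn consists of one function value, and a copy with no cubes left passes. The method $Z_n$ stops after $n$ evaluations or passes and returns the best point seen.

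**Theorem 2.2.1.** *Let $r\in R$, $\kappa\in\{1,2\}$ and $\beta,L,D,\varrho>0$. There is $C$ such that, for all small $\varepsilon$, the method $Z_n$ has error at most $\varepsilon$ on $F_\kappa$ whenever $n\ge C\Phi(\varepsilon)$.*

*Proof.* For $\beta>\beta_2$ use Lemma 1.1.1. Otherwise some copy $i$ satisfies the assumptions of Theorem 2.1.2. It has received $n'$ values once $n\ge2^d+2^in'$. □

# Chapter 3. Optimality results

## 3.1 Cost, error and universality

A deterministic method of cost $n$ evaluates $f$ at no more than $n$ points and returns a point $x_*$. It is adaptive if the points may depend on earlier values, and non-adaptive if they are fixed. We regard it as defined for all possible data. Its error on a class is the supremum of $f(x_*)-\min f$.

A randomized method is a random choice among deterministic methods of cost $n$. Its error is the supremum of $\mathbb E f(x_*)-\min f$.

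A sequence $(A_n)$ of deterministic methods of cost $n$ is *universal* for a family of admissible classes if it satisfies the conclusion of Theorem 2.2.1 on each of them. For $\beta<\beta_1$ this is equivalent to Horn's requirement that the error be optimal up to a constant factor. For $\beta\ge\beta_1$ the constant factor applies to the cost.

## 3.2 Some earlier complexity results

Without a level set condition, the optimal error on Hölder classes is $n^{-r/d}$, and non-adaptive methods attain it; see Novak (1988) and Singh (2021). Perevozchikov (1990) proved upper bounds for Lipschitz functions under a volume condition. Horn (2005, 2006) proved matching bounds and universality for $r=1$ and $\beta=d/2$. He also found the dependence of the optimal error on $L$ and $D$, which we do not track.

Munos (2011) and Bartlett, Gabillon, Valko (2019) treat unknown local smoothness with one value per cell. Their bounds assume a given growth of the number of near-optimal cells. When that number is bounded, the latter paper obtains error $\exp(-cn/\log n)$. Bachoc, Cesari, Gerchinovitz (2021) describe the cost of certified Lipschitz optimization by an integral of a negative power of $f-\min f+\varepsilon$. Proposition 1.3.1 has a similar form.

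For noisy values, level set conditions are used by Minsker (2013) and by Wang, Balakrishnan, Singh (2018). The latter allow any smoothness and obtain the rate $n^{-r/(2r+d-r\beta)}$ up to logarithms. They assume that the covering numbers of the level sets are controlled by their volumes. We make no such assumption, and our exponent $s$ can exceed $d-r\beta$.

The use of Rolle's theorem on lines to bound zero sets is classical; see Bär (1999) and Rainer (2022). Our lower bounds use the averaging method of Bakhvalov (1959). The nested wells below are related to the limits on the order of convergence in root finding due to Brent, Winograd, Wolfe (1973).

## 3.3 Bounds for $F_1$ and $F_2$

### 3.3.1 Fooling functions

In this subsection and in the constructions below, constants depend only on $d,r,\beta$. Let $e=d-k\ge1$. After a shift, write the points of the domain as $(u,w)\in[0,1]^k\times[-\frac12,\frac12]^e$. Put $U(u)=\sum u_i$ for $\kappa=1$ and $U(u)=\sum(u_i-\frac12)^2$ for $\kappa=2$. Then $\lambda^k\{U\le\delta\}\lesssim\delta^{k/\kappa}$.

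We use the following criterion for a continuous function $g$ that is smooth away from a point $z$:

$$|\partial^\alpha g(w)|\lesssim|w-z|^{r-|\alpha|}\ \text{ for }|\alpha|\le\ell+1\quad\Longrightarrow\quad|g|_r\lesssim1.\tag{3.1}$$

To check the Hölder condition, use the mean value theorem if $|w-w'|\le|w-z|/2$, and bound the two terms separately otherwise.

Fix a smooth $\chi$ with $0\le\chi\le1$, support in $B(0,1)$, and $\chi=1$ on $B(0,\frac12)$. Put $\psi(w)=(1-|w|^p)\chi(w)$. Then $|\psi|_r\lesssim1$. Given $g\ge0$, a zero $z$ of $g$, and $0<h\le1$, define

$$f_z(u,w)=U(u)+g(w)-h^r\psi((w-z)/h).$$

**Lemma 3.3.1.** *Let $b\ge0$ and $k/\kappa+b\ge\beta$. Suppose $|g|_r\lesssim1$, and $g\gtrsim1$ outside $[-0.4,0.4]^e$. Suppose $\lambda^e\{g\le\delta\}\lesssim\delta^b$ for all $\delta>0$; if $b\le e/r$, this is needed only for $\delta\ge h^r$. Then $\min f_z=-h^r$, and there is $c_2=c_2(d,r,\beta)>0$ with $c_2Lf_z\in F_\kappa$ for all admissible parameters.*

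*Proof.* Clearly $|f_z|_r\lesssim1$. The function $f_z+h^r$ is the sum of the nonnegative terms $U$, $g$ and $h^r(1-\psi((w-z)/h))$, and these have a common zero. For $\delta<h^r$, the third term is at most $\delta$ only if

$$|w-z|\le h(\delta/h^r)^{1/p}\le\delta^{1/r}.\tag{3.2}$$

Under either assumption we obtain $\lambda^d(A(f_z,\delta))\lesssim\delta^\beta$ for all $\delta>0$. For $\kappa=2$, the set $A(f_z,c)$ lies in the central cube of side $0.8$ for some $c>0$. Choose $c_2$ with $c_2|f_z|_r\le1$. The remaining conditions on $c_2Lf_z$ hold if $c_0$ is large enough. □

From now on we suppress the fixed factor $c_2L$.

Next we build a well whose bottom can only be found in $T$ stages. Put $h_0=1/4$. Put $h_i=h_{i-1}/8$ if $r\le2$, and $h_i=h_{i-1}^r/8$ if $r>2$. For $\xi\in\{-1,1\}^T$ let

$$z_0=0,\qquad z_i=z_{i-1}+\xi_ih_ie_1,\qquad B_i=B(z_i,h_i),$$

$$H_\xi(w)=|w|^p+\sum_{i=1}^T\chi\Big(\frac{w-z_{i-1}}{h_{i-1}}\Big)\big(|w-z_i|^p-|w-z_{i-1}|^p\big).$$

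We have $B_i\subset B(z_{i-1},h_{i-1}/4)$. Given $B_{i-1}$, the two possible balls $B_i$ are disjoint. Outside $B_i$, the function $H_\xi$ depends only on $\xi_1,\dots,\xi_i$.

**Lemma 3.3.2.** *Uniformly in $T$ and $\xi$, we have $H_\xi(w)\asymp|w-z_T|^p$ and $|H_\xi|_r\lesssim1$.*

*Proof.* Outside $B_0$ the function is $|w|^p$, and on $B_T$ it is $|w-z_T|^p$. On $B_{i-1}\setminus B_i$ the sum telescopes to a convex combination of $|w-z_i|^p$ and $|w-z_{i-1}|^p$. The second term occurs only where $|w-z_{i-1}|\ge h_{i-1}/2$. Since $|z_T-z_i|\le h_i/7$ for all $i$, every distance that occurs is $\asymp|w-z_T|$. This proves the first claim.

For $r\le2$ we have $p=r$, and $|w-z_T|\lesssim h_{i-1}$ on $B_{i-1}$. So the same description verifies the hypothesis of (3.1).

For $r>2$ the bracket in the $i$-th summand is affine. Its slope is $2h_i$, and its size on $B_{i-1}$ is $O(h_ih_{i-1})$. The summand therefore has $|\cdot|_r\lesssim h_ih_{i-1}^{1-r}\le h_{i-1}$, and these bounds are summable. □

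### 3.3.2 A lower bound for adaptive and randomized methods

**Theorem 3.3.3.** *For $\beta\le\beta_2$, admissible parameters and small $\varepsilon$, we have $n^{ran}(\varepsilon)\gtrsim\Phi(\varepsilon)$.*

*Proof.* Put $h^r=3\varepsilon$. In each case we construct a possibly random $g$ as in Lemma 3.3.1, with $N$ zeros $z$ whose cylinders $[0,1]^k\times B(z,h)$ are disjoint.

Run a deterministic method of cost $n$ on $U+g$. Say that it *hits* a cylinder if an evaluation point or the output lies there. If it misses the cylinder of $z$, then its run on $f_z$ is the same, and its error on $f_z$ is at least $h^r$.

Suppose every such method hits at most $N/2$ cylinders on average. For a uniformly chosen $z$, its mean error on $f_z$ is then at least $h^r/2>\varepsilon$. Averaging over the method gives $n^{ran}(\varepsilon)>n$. The supposition always holds if $n+1\le N/2$.

*Case 1: $\beta<\beta_1$ and $\nu=0$.* Let $k$ attain the maximum defining $s$, and put $b=(\beta-k/\kappa)_+$. Then $s=e-rb>0$. Take

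$$g(w)=\sum_{i=1}^e(|w_i|-a)_+^r,\qquad a=\tfrac14h^{rb/e}.$$

For $h^r\le\delta\le1$, the set $\{g\le\delta\}$ lies in a cube of side $2(a+\delta^{1/r})\lesssim\delta^{b/e}$. The zero set contains $N\ge(a/h)^e\gtrsim h^{-s}$ points at mutual distance at least $2h$.

*Case 2: $\beta<\beta_1$ and $\nu=1$.* Here $r>2$, $\beta=k/\kappa+1/r$ and $s=e-1$. Fix a function $G\ge0$ on $\mathbb R$ with these properties:

- $G(x)=|x|^r$ for $x\le0$, and $G(x/4)=4^{-r}G(x)$ for all $x$.
- On $(0,\infty)$ it is smooth and vanishes exactly at the powers of $4$.
- $G(1+y)=y^2$ for $|y|\le1/2$.

By (3.1), $|G|_r\lesssim1$ on $[-\frac12,\frac12]$. On that interval, since $r>2$,

$$\lambda^1\{G\le\delta\}\lesssim\delta^{1/r}+\sum_{i\ge1}4^{-i}\min\{1,(4^{ir}\delta)^{1/2}\}\lesssim\delta^{1/r}.\tag{3.3}$$

Take $g(w)=G(w_1)+\sum_{i\ge2}(|w_i|-\frac14)_+^r$ and $b=1/r$. Among its zeros with $w_1=4^{-i}\ge h$ there are $N\gtrsim h^{-s}\log(1/h)$ at mutual distance at least $2h$.

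*Case 3: $\beta=\beta_1$ and $r\le2$, or $\beta_1<\beta\le\beta_2$.* Take $e=d$ if $r\le\kappa$, and $e=1$ otherwise. With $b=e/p$ we have $k/\kappa+b=\beta_2\ge\beta$. Let $T$ be maximal with $h_T\ge h$. Then $T\asymp\Lambda$ for $r\le2$, and $T\asymp\log\Lambda$ for $r>2$. Take $g=H_\xi$ with $\xi$ uniformly distributed, and $N=1$.

We uncover the signs as the method runs. Suppose $\xi_1,\dots,\xi_i$ are uncovered and the method chooses $(u,w)$, as an evaluation point or as its output. While $i<T$ and $w\in B_i$, uncover $\xi_{i+1}$ and increase $i$. Afterwards $H_\xi(w)$ is determined by the uncovered signs. So the other signs remain independent and uniform, given everything the method has seen.

The two possible next balls are disjoint. Hence each uncovered sign ends the loop with probability at least $1/2$, and the $n+1$ points uncover at most $2(n+1)$ signs on average. A hit uncovers all $T$ signs. So it has probability at most $1/2$ if $n+1\le T/4$.

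*Case 4: $\beta=\beta_1$ and $r>2$.* Take $e=1$ and $b=1/r$. Let $N$ and $T$ be maximal with $4^{-N}\ge\sqrt h$ and $h_T\ge\sqrt h$. Then $N\asymp\Lambda$ and $T\asymp\log\Lambda$. Choose independent uniform $\xi^1,\dots,\xi^N\in\{-1,1\}^T$. Obtain $g$ from $G$ by setting

$$g(x)=4^{-ir}H_{\xi^i}(4^ix-1)\qquad\text{for }|4^ix-1|\le\tfrac12,\quad1\le i\le N.$$

By Lemma 3.3.2 the modifications have uniformly bounded $|\cdot|_r$. They have disjoint compact supports, so $|g|_r\lesssim1$. The same lemma shows that (3.3) holds for $g$. Each well has one zero, and its innermost ball has radius $4^{-i}h_T\ge h$.

A point lies in at most one well. Uncovering signs as in Case 3 again reveals at most $2(n+1)$ of them on average. Each cylinder that is hit accounts for $T$ signs. So at most $N/2$ cylinders are hit on average if $n+1\le NT/4$. Since $NT\asymp\Lambda\log\Lambda$, the proof is complete. □

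### 3.3.3 Non-adaptive methods

**Lemma 3.3.4.** *For $\beta\le\beta_2$ and admissible parameters, $n^{non}(\varepsilon)\asymp\varepsilon^{-d^*/r}$. Moreover $s<d^*$.*

*Proof.* By Lemma 1.1.1, every minimizer lies on a face of dimension $d^*$. Interpolate on uniform partitions of these faces, of mesh $\asymp\varepsilon^{1/r}$, and return an approximate minimizer of the interpolants. By (2.1) this gives the upper bound.

For the lower bound take $e=d^*$ and $b=e/p$. If $k=d-e>0$, then necessarily $\kappa=1<r$. So $k/\kappa+b\ge\beta$ in all cases.

Given $n$ sample points, choose $z$ and $z'$ within $1/20$ of $e_1/5$ and $-e_1/5$, respectively, such that their cylinders of radius $h\asymp n^{-1/e}$ are disjoint and contain no sample point. The function

$$g(w)=1-\psi(10(w-z))-\psi(10(w-z'))$$

satisfies the assumptions of Lemma 3.3.1. The functions $f_z$ and $f_{z'}$ give the same data, and the output misses one of the two cylinders. So the error is at least $h^r$.

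If $d^*=d$, then $s<d^*$ because $\beta>0$. Otherwise $\kappa=1<r$, and the maximality of $d^*$ gives $\beta>d-d^*-1+(d^*+1)/p\ge d-d^*$. Hence $s\le d-\beta<d^*$. □

### 3.3.4 The limit of universality

**Theorem 3.3.5.** *If $R\subset(0,\infty)$ is uncountable, no sequence of deterministic methods is universal for the admissible classes with $r\in R$.*

*Proof.* Choose $\beta>0$ such that $R'=R\cap(0,1/\beta)$ is uncountable, and take $\kappa=1$. For $r\in R'$ we have $s=d-r\beta>0$ and $\nu=0$. On $[-\frac12,\frac12]^d$ put $f_0(w)=\sum|w_i|^{d/\beta}$.

Fix $r\in R'$. For small $\varepsilon$ let $h=\varepsilon^{1/r}$ and $a=\varepsilon^{\beta/d}$, so that $h/a\to0$. The shell $\{a/2<\|w\|_\infty<a\}$ contains $\gtrsim(a/h)^d=\varepsilon^{-s/r}$ disjoint balls $B(z,h)$. For each of them put

$$\tilde f_z(w)=f_0(w)-(f_0(w)+\varepsilon)\,\psi((w-z)/h).$$

By homogeneity, the subtracted term at $w=z+hy$ equals $h^r\big(1+f_0((z+hy)/a)\big)\psi(y)$. Since $d/\beta>r$ and $h\le a$, this gives $|\tilde f_z|_r\lesssim1$.

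We have $\tilde f_z+\varepsilon=(f_0+\varepsilon)(1-\psi((w-z)/h))$, so $\min\tilde f_z=-\varepsilon$. For $\delta<\varepsilon$ the level set lies within $\delta^{1/r}$ of $z$, as in (3.2). For $\delta\ge\varepsilon$ it lies in $[-\delta^{\beta/d},\delta^{\beta/d}]^d$. So all $\tilde f_z$ belong to one admissible class, which depends on $r$ but not on $\varepsilon$.

A universal sequence $(A_n)$ has error at most $C_rn^{-r/s}$ on this class. Take $\varepsilon=2C_rn^{-r/s}$. When run on $f_0$, the method $A_n$ must hit every ball, since otherwise its error on some $\tilde f_z$ is at least $\varepsilon$. So for large $n$, at least $c_rn$ of its $n+1$ points lie in the shell, where $c_r>0$.

The shell has radius $a\asymp n^{-r\beta/(d(d-r\beta))}$, and different $r$ give different exponents. For finitely many $r\in R'$ and large $n$, the shells are therefore disjoint. The run on $f_0$ does not depend on $r$. Hence $\sum c_r\le1$ over every finite subset of $R'$, which is impossible for an uncountable set. □

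### 3.3.5 Conclusion

The three parts of the Main Theorem now follow.

- **Adaptive and randomized methods.** For $\beta\le\beta_2$, Theorems 2.1.2 and 3.3.3 give $\Phi\lesssim n^{ran}\le n^{ad}\lesssim\Phi$. Lemma 1.1.1 settles $\beta>\beta_2$.
- **Non-adaptive methods.** Lemma 3.3.4 gives their order and shows that $\Phi(\varepsilon)=o(\varepsilon^{-d^*/r})$.
- **Universality.** Theorem 2.2.1 gives a universal method for countable $R$, and Theorem 3.3.5 excludes one for uncountable $R$.

## Bibliography

Bachoc, F., Cesari, T., Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.

Bakhvalov, N. S. (1959), On approximate computation of multiple integrals (in Russian), *Vestnik Moscow Univ. Ser. I Mat. Mekh.* **4**, pp. 3–18.

Bär, C. (1999), Zero sets of solutions to semilinear elliptic systems of first order, *Invent. Math.* **138**, pp. 183–202.

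Bartlett, P. L., Gabillon, V., Valko, M. (2019), A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, *ALT 2019*, arXiv:1810.00997.

Brent, R., Winograd, S., Wolfe, P. (1973), Optimal iterative processes for root-finding, *Numer. Math.* **20**, pp. 327–341.

Fefferman, C., Phong, D. H. (1978), On positivity of pseudo-differential operators, *Proc. Natl. Acad. Sci. USA* **75**, pp. 4673–4674.

Horn, M. U. (2005), *Global optimization with unknown Lipschitz constant*, Dissertation, Universität Jena.

Horn, M. U. (2006), Optimal algorithms for global optimization in case of unknown Lipschitz constant, *J. Complexity* **22**, pp. 50–70.

Minsker, S. (2013), Estimation of extreme values and associated level sets of a regression function via selective sampling, *COLT 2013*, PMLR **30**, pp. 105–121.

Munos, R. (2011), Optimistic optimization of a deterministic function without the knowledge of its smoothness, *NIPS 2011*.

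Novak, E. (1988), *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics **1349**, Springer.

Perevozchikov, A. G. (1990), The complexity of the computation of the global extremum in a class of multi-extremum problems, *U.S.S.R. Comput. Math. Math. Phys.* **30**, No. 2, pp. 28–33.

Rainer, A. (2022), Quantitative tame properties of differentiable functions with controlled derivatives, arXiv:2208.04006.

Singh, S. (2021), Continuum-armed bandits: a function space perspective, *AISTATS 2021*, arXiv:2010.08007.

Wang, Y., Balakrishnan, S., Singh, A. (2018), Optimization of smooth functions with noisy observations: local minimax rates, *NeurIPS 2018*, arXiv:1803.08586.
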